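\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb}
\usepackage[round]{natbib}
\usepackage[hmargin=27mm,vmargin=25mm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title[Smallest Penalties via Single-Arc Restorations]
{A Short Proof of the Smallest-Penalty Theorem for
Multiple-Pairs Shortest-Path Interdiction via Single-Arc Restorations}
\author{Claude}
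\date{Autonomous unpublished manuscript}

\keywords{Network interdiction, Shortest paths, Big-$M$ values,
Value functions}
\subjclass[2020]{90C10, 90C35}

\begin{abstract}
  We consider shortest-path interdiction with several
  origin-destination pairs, in the model that charges a penalty for an
  interdicted arc instead of deleting it. Croella, Furini, Martin,
  Schmidt, and Th\"urauf recently proved that this model reproduces all
  requested distances if and only if the penalties dominate one
  explicit vector. We give a shorter proof of their theorem, in its full
  generality. Each entry of their vector is the largest decrease of a
  requested distance when one interdicted arc is restored. Necessity
  then follows by restoring one arc, and sufficiency by restoring the
  arcs of a path one after the other, in any order. Neither step uses
  the graph structure, so that smallest penalties also exist for other
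  combinatorial followers.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cG=(\cV,\cA)$ be a directed graph with arc lengths, and let $\cK$
be a set of origin-destination pairs. In \emph{multiple-pairs
shortest-path interdiction}, a leader spends a budget on deleting arcs,
a follower connects each pair of~$\cK$ as cheaply as the remaining arcs
allow, and the leader wants the total length of these connections to be
as large as possible. The problem ranges from the classic case of one
pair to the case of all pairs.

To obtain a mixed-integer linear formulation, one keeps the interdicted
arcs in the graph, charges a penalty for using them, and dualizes the
problem of the follower \citep{IW}. The penalties are valid if this
substitution changes no requested distance. Small penalties give strong
relaxations, but a path may cross several interdicted arcs, and then
only the sum of their penalties matters. One might therefore expect many
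incomparable minimal choices. The main theoretical result of
\citet[Proposition~8]{CFMST} is that there is only one, and that it is
given by an explicit formula.

\subsection{Contribution and Outline}

Our contribution is a simpler proof of this result. Between validity and
the explicit formula, we insert a third condition:
\begin{quote}
  \emph{Restoring one interdicted arc never decreases a requested
  distance by more than the penalty of that arc.}
\end{quote}
This condition splits the theorem into two elementary facts.
\begin{enumerate}
\item[(i)] The condition is equivalent to validity, by a telescoping
  sum. This step handles all the interaction between interdicted arcs,
  and it treats a path merely as a set with a cost.
\item[(ii)] The condition is equivalent to the explicit lower bound,
  because a shortest path either uses the restored arc or does not. This
  step concerns a single arc.
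\end{enumerate}
The proof relies on no external result. The same condition also removes
a five-case analysis from the validity proof of the arc-length penalties
of \citet{CFMST}.

Section~\ref{sec:literature} describes the original proof and the
sources of the ideas used here. Section~\ref{sec:problem} fixes the
notation. Section~\ref{sec:penalties} contains the proof and its
consequences, and Section~\ref{sec:conclusions} concludes.

\section{Related Literature}
\label{sec:literature}

Two lines of work are relevant: penalties for interdicted arcs, and
arguments that change one coordinate at a time.

\subsection{Penalties in Network Interdiction}

\citet{IW} represent the destruction of an arc by a large uniform delay,
and \citet{LS} give sufficient penalties, depending on the arc and the
commodity, for multicommodity flows. The exact thresholds for shortest
paths are due to \citet{CFMST}, whose proof is the only earlier one that
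we know.

They prove sufficiency by induction over paths, on the number of
interdicted arcs. Given a path, they list its interdicted arcs in path
order, restore all but the last one, and cut the path at that arc. They
compare the prefix and the suffix with distances under the smaller
interdiction, apply the threshold formula there, and finally pass to a
second path, to which the induction hypothesis applies. We keep their
observation that subsets of feasible interdictions are feasible, and the
concatenated walk of their necessity argument reappears in
Identity~\eqref{eq:insert}. The ordering, the special role of the last
arc, and the exchange of paths are no longer needed.

\subsection{One-Coordinate Differences}

It is folklore that bounds on the one-coordinate differences of a
function add up when several coordinates change. In bilevel optimization
with binary linking variables, \citet[Proposition~4]{ZJS} show that the
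tightest coefficients of their Lagrangian inequalities are the extreme
one-coordinate differences of the follower's value function, under a
connectivity assumption on its domain. Their coefficients price
deviations from the decision of the leader rather than the use of an
arc, but Step~(i) above is a one-sided form of the same principle, which
we do not claim as new. Identity~\eqref{eq:insert} is the standard
update of distances after an arc insertion, familiar from incremental
shortest-path algorithms; see, e.g., \citet{SBM}. What we add is the
observation that the thresholds of \citet{CFMST} are exactly such
one-coordinate differences, and the proof that results from it.

\section{Problem Statement and Formulation}
\label{sec:problem}

We adopt the setting of \citet{CFMST}. The graph $\cG=(\cV,\cA)$ is
strongly connected and has $n$ vertices. An arc~$a$ has a
length~$\ell_a$ and an interdiction cost~$c_a$, both positive integers,
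and the budget is a nonnegative integer~$b$. A set $I\subseteq\cA$ is
\emph{feasible} if $\sum_{a\in I}c_a\le b$. In particular, every subset
of a feasible set is feasible. We write $\cI(a)$ for the family of
feasible sets containing~$a$, and call~$a$ \emph{interdictable} if this
family is nonempty. To \emph{restore} an arc $a\in I$ means to
replace~$I$ by $I-a:=I\setminus\{a\}$.

Paths are directed and simple, may consist of a single vertex, and are
identified with their arc sets. The length of a path~$P$ is
$\ell(P):=\sum_{a\in P}\ell_a$. The \emph{residual distance} $d^I(u,v)$
is the minimum length of a $u$--$v$ path that avoids~$I$, or $+\infty$
if there is none. Allowing walks does not change this minimum.

The set $\cK$ of \emph{requested pairs} consists of ordered pairs of
distinct vertices. Their origins form the set~$\cR$ of \emph{roots}, and
$\cT_w:=\{t:(w,t)\in\cK\}$ for $w\in\cR$. The leader maximizes
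$\sum_{(w,t)\in\cK}d^I(w,t)$ over the feasible sets~$I$. As in the
original theorem, the following assumption is in force throughout.

\begin{assumption}
  \label{ass:finite}
  We have $d^I(w,t)<+\infty$ whenever $I$ is feasible and $(w,t)\in\cK$.
\end{assumption}

The residual distances of the other pairs may be infinite.

\begin{definition}[Valid penalties]
  \label{def:valid}
  \emph{Penalties} are numbers $M(a,w)\ge0$, for $a\in\cA$ and
  $w\in\cR$. They are \emph{valid} if, for all feasible~$I$ and all
  $(w,t)\in\cK$,
  \[
    d^I(w,t)=\min\Bigl\{\ell(P)+\sum_{a\in P\cap I}M(a,w):
      P\text{ is a $w$--$t$ path in }\cG\Bigr\}.
  \]
\end{definition}

A shortest path avoiding~$I$ pays no penalty, so that this minimum is
never larger than~$d^I(w,t)$. Hence, validity means that
\begin{equation}
  \label{eq:valid}
  d^I(w,t)\le\ell(P)+\sum_{a\in P\cap I}M(a,w)
\end{equation}
for all feasible~$I$, all $(w,t)\in\cK$, and all $w$--$t$ paths~$P$.

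The penalties enter the compact formulation of \citet{CFMST}, which
reads
\begin{subequations}
  \label{eq:compact}
  \begin{alignat}{2}
    \max_{x,\pi}\quad
      &\sum_{(w,t)\in\cK}\pi_{tw}\\
    \text{s.t.}\quad
      &\pi_{vw}-\pi_{uw}\le\ell_a+M(a,w)x_a,
      &\quad&w\in\cR,\ a=(u,v)\in\cA,\label{eq:arc}\\
      &\pi_{ww}=0,\quad\pi_{vw}\ge0,
      &&w\in\cR,\ v\in\cV,\label{eq:labels}\\
      &\sum_{a\in\cA}c_ax_a\le b,\quad x\in\{0,1\}^{\cA}.
  \end{alignat}
\end{subequations}
Here, $x$ is the incidence vector of the interdiction, and $\pi_{vw}$ is
a lower bound on the penalized distance from~$w$ to~$v$. The formulation
motivates the theorem but plays no role in its proof.

\section{Valid Penalties}
\label{sec:penalties}

\subsection{Exact Validity Through Single-Arc Restorations}

For an interdictable arc $a=(u,v)$ and a root~$w$, the threshold of
\citet{CFMST} is
\begin{equation}
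  \label{eq:eta}
  \eta_{\cK}(a,w):=\max_{I\in\cI(a)}\ \max_{t\in\cT_w}\
  \max\bigl\{0,\ d^I(w,t)-d^I(w,u)-\ell_a-d^I(v,t)\bigr\},
\end{equation}
where the innermost maximum is~$0$ if $d^I(w,u)$ or $d^I(v,t)$ is
infinite. For the other arcs, $\eta_{\cK}(a,w):=0$.

In the following theorem, the equivalence of (a) and~(c) is
Proposition~8 of \citet{CFMST}, and (b) is the intermediate condition.

\begin{theorem}[Smallest valid penalties]
  \label{thm:main}
  For penalties~$M$, the following statements are equivalent.
  \begin{enumerate}
  \item[(a)] The penalties are valid.
  \item[(b)] $d^I(w,t)\le d^{I-a}(w,t)+M(a,w)$ for all feasible~$I$, all
    $a\in I$, and all $(w,t)\in\cK$.
  \item[(c)] $M(a,w)\ge\eta_{\cK}(a,w)$ for all interdictable arcs~$a$
    and all roots~$w$.
  \end{enumerate}
  In particular, $\eta_{\cK}$ is valid, and every valid penalty vector
  dominates it componentwise.
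\end{theorem}

\begin{proof}
  (a)$\Rightarrow$(b). Apply~\eqref{eq:valid} to a shortest $w$--$t$
  path~$P$ avoiding the feasible set $I-a$. It has length
  $d^{I-a}(w,t)$, and $P\cap I\subseteq\{a\}$.

  (b)$\Rightarrow$(a). Given a feasible set~$I$ and a $w$--$t$ path~$P$,
  restore the arcs of $P\cap I$ one at a time. All the intermediate sets
  are feasible, so that (b) applies at each step. Since $P$ avoids the
  final set $I\setminus P$, we obtain~\eqref{eq:valid}:
  \[
    d^I(w,t)\le d^{I\setminus P}(w,t)+\sum_{a\in P\cap I}M(a,w)
    \le\ell(P)+\sum_{a\in P\cap I}M(a,w).
  \]

  (b)$\Leftrightarrow$(c). Let $a=(u,v)\in I$. A $w$--$t$ path avoiding
  $I-a$ either avoids~$I$, or consists of a $w$--$u$ path avoiding~$I$,
  the arc~$a$, and a $v$--$t$ path avoiding~$I$. Conversely, every walk
  of either form avoids $I-a$. Thus,
  \begin{equation}
    \label{eq:insert}
    d^{I-a}(w,t)=\min\bigl\{d^I(w,t),\ d^I(w,u)+\ell_a+d^I(v,t)\bigr\}.
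  \end{equation}
  Subtracting both sides from the finite number $d^I(w,t)$
  turns~\eqref{eq:eta} into
  \begin{equation}
    \label{eq:marginal}
    \eta_{\cK}(a,w)=\max_{I\in\cI(a)}\ \max_{t\in\cT_w}\
    \bigl(d^I(w,t)-d^{I-a}(w,t)\bigr),
  \end{equation}
  so that (b) and~(c) are the same system of inequalities.
\end{proof}

\begin{remark}[Other followers]
  \label{rem:general}
  The proof remains correct for nonnegative real lengths and for any
  family of feasible sets that is closed under taking subsets. Moreover,
  its first two paragraphs do not use the graph. Let the follower choose
  from any family of subsets~$P$ of a finite set, with arbitrary real
  costs~$\ell(P)$. Assume that every feasible~$I$ is avoided by
  some~$P$, and let $d^I$ be the least cost of such a~$P$. The same two
  paragraphs show that penalties $M(a)\ge0$ preserve all the
  values~$d^I$ if and only if $M(a)\ge d^I-d^{I-a}$ whenever
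  $I\in\cI(a)$. This covers, e.g., spanning trees, perfect matchings,
  and paths under vertex interdiction.
\end{remark}

The following example shows that closure under subsets cannot simply be
dropped.

\begin{example}
  Take three vertices $w$, $z$, $t$, with $\cK=\{(w,t)\}$ and $b=2$. The
  arcs $e=(w,z)$ and $f=(z,t)$ have length~$1$ and cost~$1$, and the
  arcs $(w,t)$ and $(t,w)$ have length~$5$ and cost~$3$. The requested
  distance is~$2$ without interdiction and~$5$ under every nonempty
  feasible interdiction. By~\eqref{eq:marginal},
  $\eta_{\cK}(e,w)=\eta_{\cK}(f,w)=3$. If the leader could only choose
  between $\emptyset$ and $\{e,f\}$, validity would reduce to
  $M(e,w)+M(f,w)\ge3$, which has no componentwise smallest nonnegative
  solution.
\end{example}

\subsection{The Compact Formulation and the All-Pairs Case}

For completeness, we record the consequences that \citet{CFMST} draw
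from their theorem. The short derivations are essentially theirs.

\begin{corollary}
  Among all valid penalties, $\eta_{\cK}$ gives the smallest feasible
  region, and hence the best bound, for the linear relaxation of
  Formulation~\eqref{eq:compact}. If all pairs are requested and
  $a=(u,v)$ is interdictable, then
  \[
    \eta_{\cK}(a,w)=\max_{I\in\cI(a)}
      \max\{0,\ d^I(w,v)-d^I(w,u)-\ell_a\},
  \]
  and the smallest valid root-independent penalty of~$a$ is
  $\max_{I\in\cI(a)}\max\{0,\ d^I(u,v)-\ell_a\}$.
\end{corollary}

\begin{proof}
  For $x\ge0$, the right-hand side of~\eqref{eq:arc} is nondecreasing
  in~$M$, so that the first claim follows from Theorem~\ref{thm:main}.
  With all pairs requested, all residual distances are finite, and
  $d^I(w,t)-d^I(v,t)\le d^I(w,v)$. Equality holds for $t=v\in\cT_w$ if
  $w\ne v$, and for every~$t$ if $w=v$. This gives the displayed
  formula. A root-independent penalty must dominate its maximum
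  over~$w$, which is attained at $w=u$ because
  $d^I(w,v)-d^I(w,u)\le d^I(u,v)$.
\end{proof}

\begin{remark}
  \citet[Proposition~7]{CFMST} also express validity through labels: for
  every feasible~$I$, with incidence vector~$x$, and every root~$w$,
  some labels satisfying \eqref{eq:arc}--\eqref{eq:labels} must have
  $\sum_{t\in\cT_w}\pi_{tw}=\sum_{t\in\cT_w}d^I(w,t)$. This is
  independent of Theorem~\ref{thm:main} and can be checked directly. If
  $M$ is valid, the penalized distances from~$w$ are such labels.
  Conversely, labels are at most the penalized distances, which are at
  most the residual ones, so that equal sums force equality for every
  $t\in\cT_w$.
\end{remark}

\subsection{The Arc-Length Penalty Rule}

Condition~(b) is also a convenient test for a given rule. For
$a=(u,v)$, consider the arcs different from~$a$ whose head is not~$u$
and whose tail is not~$v$. Let $\sigma(a)$ be the total length of the
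$n-1$ longest of them, or of all of them if there are fewer. The
following corollary is part of Proposition~16 of \citet{CFMST}, who
distinguish five cases according to the positions of $u$ and~$v$
relative to a residual shortest path. With Condition~(b), a single
detour suffices.

\begin{corollary}
  The penalties $M(a,w)=\max\{0,\ \sigma(a)-\ell_a\}$ are valid.
\end{corollary}

\begin{proof}
  We verify~(b), and may assume that $d^{I-a}(w,t)<d^I(w,t)$. A shortest
  $w$--$t$ path avoiding $I-a$ then consists of a $w$--$u$ path~$Q_1$,
  the arc~$a$, and a $v$--$t$ path~$Q_2$, where $Q_1$ and~$Q_2$ are
  vertex-disjoint and avoid~$I$. By Assumption~\ref{ass:finite}, some
  $w$--$t$ path avoids~$I$. Let $S$ be an inclusion-minimal subpath of
  it from a vertex of~$Q_1$ to a vertex of~$Q_2$. Only the first vertex
  of~$S$ lies on~$Q_1$, and only the last one lies on~$Q_2$. Hence, no
  arc of~$S$ has head~$u$ or tail~$v$, and $a\notin S$, so that
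  $\ell(S)\le\sigma(a)$. Following $Q_1$ up to~$S$, then~$S$, and then
  the rest of~$Q_2$ gives
  \[
    d^I(w,t)\le\ell(Q_1)+\sigma(a)+\ell(Q_2)
    =d^{I-a}(w,t)+\sigma(a)-\ell_a.\qedhere
  \]
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusions}

The smallest valid penalty of an arc, for a given root, is the most that
one requested pair of that root can gain from the restoration of the
arc. Once the thresholds of \citet{CFMST} are written in this form,
their theorem follows from a telescoping sum.
Formula~\eqref{eq:marginal} still ranges over all feasible interdictions
containing the arc, and we make no claim about computing it efficiently.
By Remark~\ref{rem:general}, however, upper bounds on the gain from one
restoration are valid penalties for many other followers as well. It
would be useful to find such bounds that are computable in polynomial
time and that take the budget into account.

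\begin{thebibliography}{9}

\bibitem[Croella et~al.(2026)]{CFMST}
A.~L. Croella, F.~Furini, S.~Martin, M.~Schmidt, and J.~Th\"urauf
(2026).
An effective MILP formulation for the multiple-pairs shortest-path
interdiction problem via strengthened penalties.
arXiv:2611.41461.

\bibitem[Israeli and Wood(2002)]{IW}
E.~Israeli and R.~K. Wood (2002).
Shortest-path network interdiction.
\emph{Networks} 40(2), 97--111.

\bibitem[Lim and Smith(2007)]{LS}
C.~Lim and J.~C. Smith (2007).
Algorithms for discrete and continuous multicommodity flow network
interdiction problems.
\emph{IIE Transactions} 39(1), 15--26.

\bibitem[Slobbe et~al.(2016)]{SBM}
A.~Slobbe, E.~Bergamini, and H.~Meyerhenke (2016).
Faster incremental all-pairs shortest paths.
Karlsruhe Reports in Informatics 2016,4, Karlsruhe Institute of
Technology.

\bibitem[Zhou et~al.(2025)]{ZJS}
B.~Zhou, R.~Jiang, and S.~Shen (2025).
Bilevel mixed-integer linear programs with binary tender.
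arXiv:2509.02370.

\end{thebibliography}

\end{document}
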